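\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Completion of Markets of Infinite Variation\\ by Short-Lived Signals}
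\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jump signals model information that is useful for an instant only. In this paper, we study noisy signals that look at most $\delta$ units of time ahead, where $\delta>0$ is arbitrarily small.

We consider finitely many assets whose price process has infinite variation on every time interval, in a separable filtration that is trivial at time zero. For every equivalent local martingale measure $\Q$ and every $\delta>0$, we construct such a signal under which prices remain $\Q$-local martingales and the market is complete. If positions are unconstrained, the original assets then replicate every $\Q$-integrable claim at its $\Q$-price. For one L\'evy martingale in its own filtration, we give a necessary and sufficient condition for such a completion to exist.

We also treat a limited credit line, in a jump-diffusion market with nondegenerate volatility and bounded jumps of finite activity. We construct explicit signals whose look-ahead vanishes and compute the limit of the exponential utility value. In general, this limit is not the value of any jump signal.
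\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

The purpose of this work is to find out what an investor can do with information that stays private for a very short time. Bank and K\"orber \cite{BK} describe such information by a jump signal, which lets the investor adjust her position at the instant of a shock. Bank and Sedrakjan \cite{BS} use this model for competing investors. Abbas Turki, Dro and Kharroubi \cite{ADK} solve the exponential utility problem of the seller of a claim by means of a BSDE, and Dro \cite{Dro} treats several assets.

In these models the signal and the shock are simultaneous. This idealizes a situation in which the signal comes slightly earlier, and we ask how much the idealization leaves out. Given the public filtration $\F$, we consider all filtrations $\G$ such that
\begin{equation}\label{look}
\Fc_t\subset\Gc_t\subset\Fc_{t+\delta}\vee\sigma(\zeta),\qquad t\in[0,T],
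\end{equation}
where $\zeta$ is an independent noise.

Additional information is usually valued through the drift that it creates, as in Pikovsky and Karatzas \cite{PK} and Amendinger, Imkeller and Schweizer \cite{AIS}. Results on hedging, such as those of Amendinger \cite{Am}, transfer martingale representation from the public filtration to the larger one. An incomplete market is normally completed by adding assets, for instance the fictitious stocks of Karatzas et al.\ \cite{KLSX}. The closest earlier result known to us is due to Kardaras and Ruf \cite{KR}. Using the L\'evy transform of Brownian motion, they give an example of a complete market that becomes incomplete when the filtration is reduced.

Our main contribution is to show that this phenomenon is general, and that an arbitrarily short look-ahead produces it. Assume that $\F$ is separable and initially trivial, and that the price $S$ has infinite variation on every interval. This covers jump-diffusions with a nondegenerate Brownian part, and stochastic or rough volatility models with positive volatility. Theorem~\ref{main} states that \emph{for every equivalent local martingale measure $\Q$ and every $\delta>0$, there is a filtration satisfying \eqref{look} in which $S$ is a $\Q$-local martingale with the predictable representation property.} No asset is added, the prices are unchanged, and there is no arbitrage.

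Thus, for an unconstrained investor, a short look-ahead can remove all hedging error. It can also move the indifference price of a bounded claim $F$ to any of its arbitrage-free prices $\E_\Q[F]$. If prices are already local martingales under the historical measure, the signal can be chosen to be worthless for speculation and still make every bounded claim replicable.

The mechanism can be seen with two independent fair signs. Let $c$ be today's stock return and let $\xi$ be a non-traded risk that is resolved tomorrow. The signal $\chi=c\,\xi$ is independent of $c$, so the stock remains a fair bet. Yet holding $\chi$ shares pays exactly $\xi$. This is the one-time pad of cryptography \cite{Sh}, with the stock as the pad.

The proof has three steps. We first split each short period into complete markets by announcing a sequence of signs. This step combines the link between extremal measures and representation \cite{Do,JY} with the splitting of a prior by a signal \cite{AM}. We then make these signs hedgeable by encrypting them with the fine fluctuations of the preceding period. Finally, we iterate over shorter and shorter periods to remove the remaining error.

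Some condition on the price is needed. For one L\'evy martingale in its own filtration we find the exact one, which is an integral test when the variation is finite (Theorem~\ref{levy}).

The general construction is not explicit and gives no bound on the hedges. We therefore return to the market of \cite{Dro} with its limited credit line. There we construct explicit signals with vanishing look-ahead and identify the limit of their values (Theorem~\ref{credit}). In the limit, the investor knows every jump in advance, but her bets on jumps remain fair. In general no jump signal reproduces this value (Proposition~\ref{notjump}).

Section~\ref{s2} describes the model, and Section~\ref{s3} proves the completion theorem. Section~\ref{s4} draws its consequences for utility maximization. Section~\ref{s5} treats L\'evy martingales, and Section~\ref{s6} the limited credit line.

\section{Market model}\label{s2}

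\subsection{Probabilistic settings}

Fix $T>0$ and a probability space $(\Omega,\Fc_T,\PP)$ with a filtration $\F=(\Fc_t)_{t\in[0,T]}$ that satisfies the usual conditions. Throughout the paper we assume that
\begin{equation}\label{standing}
\Fc_0\text{ is trivial and }L^1(\Fc_T)\text{ is separable.}
\end{equation}
Separability holds whenever $\Fc_T$ is generated, up to null sets, by countably many c\`adl\`ag processes. All filtrations are taken to be constant after $T$.

To allow for noisy signals we work on $\Omega\times[0,1]$ and denote the second coordinate by $\zeta$. A probability on $\Omega$ is extended by taking its product with Lebesgue measure, and it keeps its name. All $\sigma$-fields are completed. The digits of $\zeta$ provide countably many independent uniform variables. We call such a variable \emph{fresh} if it is independent of $\Fc_T$ and of all those used before.

\begin{Definition}
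A \emph{$\delta$-signal} is a right-continuous filtration $\G$ on $\Omega\times[0,1]$ that satisfies \eqref{look}.
\end{Definition}

\subsection{The financial market}

There is a riskless asset with zero interest rate, and there are $d$ risky assets described by an $\R^d$-valued c\`adl\`ag $\F$-adapted process $S$. The gain of a strategy $H$ is the stochastic integral $H\cdot S$. One may read $S$ as the price and $H$ as the number of shares. One may also read $S$ as the cumulative return and $H$ as the amount invested.

We fix a probability $\Q\sim\PP$ on $\Fc_T$ under which $S$ is an $\F$-local martingale.

\begin{Definition}
A $\delta$-signal $\G$ is a \emph{$\Q$-completion} if the following two conditions hold.
\begin{enumerate}[(i)]
\item $S$ is a $(\Q,\G)$-local martingale.
\item For every $X\in L^1(\Gc_T,\Q)$ there is a $\G$-predictable $S$-integrable process $H$ such that $H\cdot S$ is a $(\Q,\G)$-martingale and
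\[
X=\E_\Q[X]+(H\cdot S)_T .
\]
\end{enumerate}
\end{Definition}

The initial capital in (ii) is a constant, so $\Gc_0$ is trivial. Moreover, $\Q$ is the only equivalent local martingale measure on $\Gc_T$. Indeed, the gain process that replicates an indicator is bounded, and so it is a martingale under every such measure \cite{AS}.

For a filtration $\HH$ and $s<t$, let $\Kc_{s,t}(\HH)$ be the closed linear span in $L^1(\Q)$ of the elementary gains
\[
\one_A\,(S^i_v-S^i_u),\qquad s\le u\le v\le t,\quad A\in\Hc_u,\quad 1\le i\le d .
\]
We use this notation only when $S$ is a true martingale, and we write $\Kc(\HH)=\Kc_{0,T}(\HH)$. The space $\Kc_{s,t}(\HH)$ increases with $\HH$. It is stable under multiplication by bounded $\Hc_s$-measurable variables.

We shall need the following theorem of Yor \cite{Yor}; see \cite{DS} for the vector-valued formulation.

\begin{Lemma}[Yor]\label{yor}
Let $\G$ satisfy the usual conditions and let $S$ be a $(\Q,\G)$-martingale. Every element of $\Kc(\G)$ equals $(H\cdot S)_T$ for some predictable $S$-integrable $H$ such that $H\cdot S$ is a martingale.
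\end{Lemma}

\begin{Remark}
Noise alone does not help. If \eqref{look} holds with $\delta=0$, then integrating out $\zeta$ maps $\Kc(\G)$ into $\Kc(\F)$. Hence every $\Fc_T$-measurable element of $\Kc(\G)$ already belongs to $\Kc(\F)$.
\end{Remark}

\section{Completion by short-lived signals}\label{s3}

\subsection{The completion theorem}

\begin{Theorem}\label{main}
Assume \eqref{standing}, and assume that almost surely $S$ has infinite variation on every interval of positive length. Then, for every equivalent local martingale measure $\Q$ and every $\delta>0$, there is a $\delta$-signal that is a $\Q$-completion.
\end{Theorem}

It is enough that one of the assets has infinite variation on every interval. We prove the theorem under a more flexible condition, which will be used again in Section~\ref{s5}.

\begin{itemize}
\item[\textbf{(D)}] $S$ is a $(\Q,\F)$-martingale, and there is a c\`adl\`ag $(\Q,\F)$-martingale $M$, possibly vector-valued, such that the components of $M_T-M_0$ belong to $\Kc(\F)$ and one of the following holds.
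\begin{itemize}
\item[(D1)] Almost surely, $M$ has infinite variation on every interval.
\item[(D2)] $M$ is real-valued and, almost surely, it has no negative jump and jumps in every interval.
\end{itemize}
\end{itemize}

\begin{Theorem}\label{general}
Under \eqref{standing} and {\rm (D)}, for every $\delta>0$ there is a $\delta$-signal that is a $\Q$-completion.
\end{Theorem}

In the rest of this section, expectations are taken under $\Q$. The three lemmas below assume (D). We call a filtration $\G$ \emph{fair} if it contains $\F$, if $L^1(\Gc_T)$ is separable and if $S$ is a $\G$-martingale. Right-continuity is not required until the last step.

\subsection{Splitting one period into complete markets}

\begin{Lemma}\label{split}
Let $\G$ be fair, let $s<t$, and let $\zeta'$ be a uniform variable independent of $\Gc_T$. There is a sequence $\xi=(\xi_j)_{j\ge1}$ of $\Gc_t\vee\sigma(\zeta')$-measurable signs such that the filtration $\Hc_u=\Gc_u\vee\sigma(\xi)$, $u\in[s,t]$, has the following properties.
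\begin{enumerate}[(i)]
\item The $\xi_j$ are independent fair signs, and $\xi$ is independent of $\Gc_s$.
\item $S$ is an $\HH$-martingale on $[s,t]$.
\item $X-\E[X\mid\Hc_s]\in\Kc_{s,t}(\HH)$ for every $X\in L^1(\Hc_t)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Split $\zeta'$ into independent uniform variables $\zeta_1,\zeta_2,\dots$ Choose a countable dense subset of $L^1(\Gc_t)$ that consists of bounded variables. Let $(X_j)_{j\ge0}$ list each of its elements infinitely often.

We construct the signs by induction, writing $\Hc^j_u=\Gc_u\vee\sigma(\xi_1,\dots,\xi_j)$. Suppose that $S$ is an $\HH^j$-martingale on $[s,t]$, which is true for $j=0$. Let $d_j$ be the distance in $L^1(\Hc^j_t)$ from $X_j$ to the subspace
\[
L^1(\Hc^j_s)+\Kc_{s,t}(\HH^j).
\]
By the Hahn--Banach theorem, there is an $\Hc^j_t$-measurable $h_j$ with $|h_j|\le1$ that annihilates this subspace and satisfies $\E[h_jX_j]=d_j$. Put $\xi_{j+1}=1$ if $\zeta_{j+1}\le(1+h_j)/2$, and $\xi_{j+1}=-1$ otherwise. Then
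\[
\E[\xi_{j+1}\mid\Hc^j_t]=h_j .
\]
Since $h_j$ annihilates $L^1(\Hc^j_s)$, we have $\E[\xi_{j+1}\mid\Hc^j_s]=0$. This gives (i). For $s\le u\le v\le t$ and $A\in\Hc^j_u$, we have
\[
\E\big[\one_A\one_{\{\xi_{j+1}=\pm1\}}(S_v-S_u)\big]=\tfrac12\,\E\big[(1\pm h_j)\one_A(S_v-S_u)\big]=0 .
\]
So $S$ is an $\HH^{j+1}$-martingale on $[s,t]$, and the induction continues. A monotone class argument gives (ii).

The sequence $(\xi_j)$ is orthonormal, and $d_j=\E[X_j\xi_{j+1}]$. Fix $X$ in the dense set. By Bessel's inequality, $d_j\to0$ along the indices $j$ for which $X_j=X$. The closure of $L^1(\Hc_s)+\Kc_{s,t}(\HH)$ therefore contains $L^1(\Gc_t)$. This closure is stable under multiplication by indicators of events in $\sigma(\xi)\subset\Hc_s$, so it is all of $L^1(\Hc_t)$.

Finally, the continuous map $X\mapsto X-\E[X\mid\Hc_s]$ vanishes on $L^1(\Hc_s)$. By (ii), it is the identity on $\Kc_{s,t}(\HH)$. This proves (iii).
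\end{proof}

Once $\xi$ is announced, every claim of the period can be hedged, but its price depends on $\xi$. All the unhedgeable risk has been moved into the announcement. The next lemma shows that the announcement cannot exhaust the randomness of the period. It is the only place where (D1) or (D2) is used.

\begin{Lemma}\label{coins}
In the setting of Lemma~\ref{split}, there is a sequence $c=(c_j)_{j\ge1}$ of independent fair signs that is $\Hc_t$-measurable and independent of $\Hc_s$.
\end{Lemma}

\begin{proof}
At each time, $M-M_0$ is the $L^1$-limit of one sequence of elementary $\F$-gain processes. Hence $M$ is an $\HH$-martingale on $[s,t]$. Consider a regular conditional law of the path $(M_u)_{u\in[s,t]}$ given $\Hc_s$. The martingale property amounts to countably many conditions, so this law is almost surely the law of a martingale. It is also almost surely carried by paths with the property in (D1) or (D2).

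We claim that such a law $q$ has no atom. Suppose that $q(\{w\})>0$ for some path $w$, and write $Y$ for the canonical process.

For a partition $s=u_0<\dots<u_m=t$, put $A_i=\{Y_{u_l}=w(u_l)\text{ for all }l\le i\}$. The martingale property gives $\E_q[\one_{A_i}(Y_{u_{i+1}}-w(u_i))]=0$. Splitting $A_i$ into $A_{i+1}$ and $A_i\setminus A_{i+1}$, and using the martingale property again, we get
\[
q(A_{i+1})\,\big(w(u_{i+1})-w(u_i)\big)=-\E_q\big[\one_{A_i\setminus A_{i+1}}(Y_t-w(u_i))\big].
\]
The sets $A_i\setminus A_{i+1}$ are disjoint. Therefore
\[
q(\{w\})\sum_{i=0}^{m-1}|w(u_{i+1})-w(u_i)|\le\E_q|Y_t|+\sup_{u\in[s,t]}|w(u)| .
\]
So $w$ has finite variation, which contradicts (D1).

Under (D2), the path $w$ jumps at some time $u\in(s,t]$. For this deterministic time we have $\E_q[\Delta Y_u]=0$ and $\Delta Y_u\ge0$. Hence $\Delta Y_u=0$ $q$-almost surely, which is again a contradiction. The claim is proved.

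Encode the path of $M$ on $[s,t]$ as a real variable $Z$ by a Borel injection. Its conditional distribution function $\Phi(\omega,\cdot)$ given $\Hc_s$ is almost surely continuous. So $\Phi(\cdot,Z)$ is uniform, $\Hc_t$-measurable and independent of $\Hc_s$. Its binary digits give the signs $c_j$.
\end{proof}

\subsection{Hedging the announcements}

\begin{Lemma}\label{pad}
Let $\G$ be fair, with $\Gc_t=\Fc_t$ for all small $t$. Let $\zeta'$ be a uniform variable independent of $\Gc_T$, let $\eps,\delta>0$, and let $\mathcal C$ be a finite set of bounded $\Gc_T$-measurable variables. There is a fair filtration $\G'$, with $\Gc'_t=\Fc_t$ for all small $t$, such that
\[
\Gc_t\subset\Gc'_t\subset\Gc_{t+\delta}\vee\sigma(\zeta'),\qquad t\in[0,T],
\]
and such that $X-\E[X]$ is within $L^1$-distance $\eps$ of $\Kc(\G')$ for every $X\in\mathcal C$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the filtration.} Choose $0<t_0<t_1<\dots<t_m=T$ with $t_{k+1}-t_k\le\delta/2$. For $X\in\mathcal C$, put $X_k=\E[X\mid\Gc_{t_k}]$. The $\sigma$-field $\bigcap_{t>0}\Gc_t=\Fc_0$ is trivial, so we may take $t_1$ so small that
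\begin{equation}\label{first}
\|X_1-\E[X]\|_1\le\eps/3,\qquad X\in\mathcal C .
\end{equation}
Split $\zeta'$ into independent uniform variables $\zeta^0,\dots,\zeta^{m-1}$. For each $k<m$, apply Lemmas~\ref{split} and~\ref{coins} to $\G$ on $[t_k,t_{k+1}]$ with the noise $\zeta^k$. This gives signs $\xi^k$, a filtration $\HH^k$ and signs $c^k$.

For an integer $N$ to be chosen later, define the encrypted signs
\[
\chi^k_j=\xi^k_j\,c^{k-1}_{j+N},\qquad j\ge1,\quad 1\le k\le m-1 ,
\]
and let $\chi^m$ be a constant. At time $t_k$ we announce $\xi^k$ and $\chi^{k+1}$. That is, we set
\[
\Gc'_u=\Gc_u\vee\sigma\big(\xi^k,\chi^{k+1}:\ k<m,\ t_k\le u\big).
\]
The announcement at $t_k$ is measurable with respect to $\Gc_{t_k+\delta}\vee\sigma(\zeta')$. This gives the required inclusions. Nothing is announced before $t_0$, and $L^1(\Gc'_T)$ is separable.

\smallskip
\emph{Step 2: the martingale property.} Fix $k<m$ and put $\mathcal N=\sigma(\zeta^0,\dots,\zeta^{k-1},\chi^{k+1})$. We first check that $\mathcal N$ is independent of $\Hc^k_{t_{k+1}}$.

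Suppose that $k+1<m$. By Lemma~\ref{split}(i) and the independence of the noises, $\xi^{k+1}$ is a sequence of independent fair signs given
\[
\mathcal B=\Gc_{t_{k+1}}\vee\sigma(\zeta^0,\dots,\zeta^k).
\]
Since $c^k$ is $\mathcal B$-measurable, the same is true of $\chi^{k+1}$. So $\chi^{k+1}$ is independent of $\mathcal B$, which is trivially true also when $k+1=m$. In addition, $(\zeta^0,\dots,\zeta^{k-1})$ is independent of $\Gc_{t_{k+1}}\vee\sigma(\zeta^k)$, which contains $\Hc^k_{t_{k+1}}$. The asserted independence follows.

For $t_k\le u<t_{k+1}$ we have $\Gc'_u\subset\Hc^k_u\vee\mathcal N$. Indeed, for $l<k$ the signs $\xi^l$ and $c^l$ are measurable with respect to $\Gc_{t_k}\vee\sigma(\zeta^l)$. By the independence just proved and Lemma~\ref{split}(ii),
\[
\E[S_{t_{k+1}}\mid\Hc^k_u\vee\mathcal N]=\E[S_{t_{k+1}}\mid\Hc^k_u]=S_u .
\]
Hence $\E[S_{t_{k+1}}\mid\Gc'_u]=S_u$. For $u<t_0$ we also have $\E[S_{t_0}\mid\Gc'_u]=S_u$. The tower property now shows that $S$ is a $\G'$-martingale on $[0,T]$.

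\smallskip
\emph{Step 3: the hedge.} Let $X\in\mathcal C$ and $1\le k<m$. Write
\begin{equation}\label{decomp}
X_{k+1}-X_k=\big(X_{k+1}-\E[X_{k+1}\mid\Hc^k_{t_k}]\big)+J_k,\qquad J_k=\E[X_{k+1}\mid\Hc^k_{t_k}]-X_k .
\end{equation}
The first term belongs to $\Kc(\G')$ by Lemma~\ref{split}(iii).

For a finite set $I$ of indices, put $\xi^k_I=\prod_{j\in I}\xi^k_j$, and use the same notation for the other signs. The finite sums $\sum_Ia_I\xi^k_I$, with $a_I$ bounded and $\Gc_{t_k}$-measurable, are dense in $L^1(\Hc^k_{t_k})$. The conditional expectation of such a sum given $\Gc_{t_k}$ is $a_\emptyset$, while that of $J_k$ is zero. We can therefore choose such a sum, over nonempty sets $I$ only, with
\begin{equation}\label{walsh}
\Big\|J_k-\sum_Ia_I\xi^k_I\Big\|_1\le\frac{\eps}{3m}.
\end{equation}
This choice does not involve $N$.

Consider one term of the sum. The variable $a_Ic^{k-1}_{I+N}$ is $\Hc^{k-1}_{t_k}$-measurable, so it is a claim of the preceding period. Its price at the start of that period is
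\[
r_N=\E\big[a_I\,c^{k-1}_{I+N}\ \big|\ \Hc^{k-1}_{t_{k-1}}\big].
\]
By Lemma~\ref{split}(iii), $a_Ic^{k-1}_{I+N}-r_N$ belongs to $\Kc_{t_{k-1},t_k}(\HH^{k-1})$. The sign $\chi^k_I$ is $\Gc'_{t_{k-1}}$-measurable, and $\chi^k_I\,c^{k-1}_{I+N}=\xi^k_I$. Multiplying by $\chi^k_I$, we obtain
\begin{equation}\label{hedge}
a_I\xi^k_I-\chi^k_I\,r_N\in\Kc(\G').
\end{equation}
The sets $I+N$, $N\ge0$, are distinct. So the variables $c^{k-1}_{I+N}$ are conditionally orthonormal given $\Hc^{k-1}_{t_{k-1}}$. The conditional Bessel inequality gives $\sum_N\E[r_N^2]\le\E[a_I^2]$, and hence $\|r_N\|_1\to0$.

There are finitely many triples $(X,k,I)$. Choose $N$ so that the corresponding norms $\|r_N\|_1$ add up to at most $\eps/3$. Since
\[
X-\E[X]=X_1-\E[X]+\sum_{k=1}^{m-1}(X_{k+1}-X_k),
\]
the conclusion follows from \eqref{first}--\eqref{hedge}.
\end{proof}

\subsection{Existence of an exact completion}

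\begin{proof}[Proof of Theorem~\ref{general}]
We construct increasing fair filtrations $\G^n$, starting from $\G^0=\F$. Once $\G^n$ is defined, choose a dense sequence $(X^n_i)_{i\ge0}$ of bounded variables in $L^1(\Gc^n_T)$. Let $\G^{n+1}$ be given by Lemma~\ref{pad}, applied with a fresh noise, the error $2^{-n}$, the look-ahead $2^{-n-2}\delta$ and the set
\[
\mathcal C=\{X^l_i:\ l\le n,\ i\le n\}.
\]
Put $\Gc^\infty_t=\bigvee_n\Gc^n_t$. The look-aheads add up to $\delta/2$, so $\Gc^\infty_t\subset\Fc_{t+\delta/2}\vee\sigma(\zeta)$. By a monotone class argument, $S$ is a $\G^\infty$-martingale.

Let $\Gc_t=\bigcap_{u>t}\Gc^\infty_u$. This filtration is a $\delta$-signal. Since $S$ is right-continuous, it is a $\G$-martingale.

The space $\Kc(\G)$ is closed and contains every $\Kc(\G^n)$. It therefore contains all the variables $X^l_i-\E[X^l_i]$. The $X^l_i$ are dense in $L^1(\Gc_T)$, so $X-\E[X]\in\Kc(\G)$ for every $X\in L^1(\Gc_T)$. Lemma~\ref{yor} completes the proof.
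\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $0=\tau_0\le\tau_1\le\dots\le T$ be $\F$-stopping times such that $\Q(\tau_n=T)\to1$ and each stopped process $S^{\tau_n}$ is a martingale. Choose $b_n>0$ with $\sum_nb_n\E|S_{\tau_n}-S_{\tau_{n-1}}|<\infty$, and put
\[
\widetilde S=\sum_{n\ge1}b_n\,(S^{\tau_n}-S^{\tau_{n-1}}).
\]
This is a martingale. The sum is finite on almost every path, so $\widetilde S$ has infinite variation on every interval. Thus $\widetilde S$ satisfies (D) with $M=\widetilde S$, and Theorem~\ref{general} gives a $\delta$-signal $\G$ that is a $\Q$-completion for $\widetilde S$.

Each process $S^{\tau_n}-S^{\tau_{n-1}}=(\widetilde S^{\tau_n}-\widetilde S^{\tau_{n-1}})/b_n$ is a $\G$-martingale. So $S$ is a $\G$-local martingale. Finally, every stochastic integral with respect to $\widetilde S$ is also one with respect to $S$.
\end{proof}

\section{Utility maximization in the completed market}\label{s4}

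Let $U:\R\to[-\infty,\infty)$ be concave and nondecreasing, and let $F$ be a bounded $\Fc_T$-measurable claim. For a $\Q$-completion $\G$, the value of the seller of $F$ is
\[
V^{\G}(x;F)=\sup_H\E_\PP\big[U\big(x+(H\cdot S)_T-F\big)\big].
\]
The supremum is taken over $\G$-predictable $S$-integrable strategies whose gain process is bounded below. An expectation is set to $-\infty$ if the negative part is not integrable.

\begin{Theorem}\label{utility}
Under the assumptions of Theorem~\ref{main}, fix $\Q$ and $\delta>0$, and let $\G$ be the signal given by that theorem. Then, for all $U$, $F$ and $x$,
\begin{equation}\label{static}
V^{\G}(x;F)=\sup\Big\{\E_\PP[U(X)]:\ X\text{ is $\Fc_T$-measurable and bounded below},\ \E_\Q[X]\le x-\E_\Q[F]\Big\}.
\end{equation}
In particular, $V^{\G}(x+\E_\Q[F];F)=V^{\G}(x;0)$. If $\Q=\PP$, then $V^{\G}(x;F)=U(x-\E_\PP[F])$.
\end{Theorem}

\begin{proof}
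A gain process that is bounded below is a $\Q$-supermartingale \cite{AS}. So $X'=x+(H\cdot S)_T-F$ satisfies $\E_\Q[X']\le x-\E_\Q[F]$. Let $X$ be obtained from $X'$ by integrating out $\zeta$. This is the conditional expectation given $\Fc_T$ under both $\PP$ and $\Q$. Hence $X$ satisfies the constraint in \eqref{static}, and $\E_\PP[U(X)]\ge\E_\PP[U(X')]$ by Jensen's inequality.

Conversely, let $X$ satisfy the constraint. The claim $X+F$ is replicated from the capital $\E_\Q[X+F]\le x$. The gain process is a martingale whose terminal value is bounded below, so it is bounded below. This proves \eqref{static}. The last assertion follows from Jensen's inequality.
\end{proof}

The right side of \eqref{static} is the classical static problem of a complete market. Put $Z=d\Q/d\PP$ and $y=x-\E_\Q[F]$. For the utilities $-e^{-\lambda x}$ with $\lambda>0$, $x^a/a$ with $0<a<1$, and $\log x$, its values are respectively
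\[
-\exp\big(-\lambda y-\E_\PP[Z\log Z]\big),\qquad
\frac{y^a}{a}\,\E_\PP\big[Z^{a/(a-1)}\big]^{1-a},\qquad
\log y-\E_\PP[\log Z],
\]
provided that the expectations are finite and that $y>0$ in the last two cases. These values do not depend on $\delta$. The duration of private information therefore places no restriction on which arbitrage-free price becomes the indifference price.

\section{The case of a L\'evy martingale}\label{s5}

In this section $d=1$, the process $S$ is a nonconstant L\'evy martingale under $\Q$ with $S_0=0$ and L\'evy measure $\nu$, and $\F$ is its augmented natural filtration. Expectations are taken under $\Q$.

If $S$ has finite variation, then $\int|y|\,\nu(dy)<\infty$ and
\[
S_t=bt+\sum_{s\le t}\Delta S_s,\qquad b=-\int y\,\nu(dy).
\]
In this case we define, for $x>0$,
\[
m_+(x)=b^++\int_{(0,x]}y\,\nu(dy),\qquad m_-(x)=b^-+\int_{[-x,0)}|y|\,\nu(dy).
\]
These are the mean upward and downward speeds due to the drift and to the jumps of size at most $x$. We put
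\[
\Ic=\int_0^\infty\frac{m_+(x)\wedge m_-(x)}{x^2}\,dx .
\]

\begin{Theorem}\label{levy}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item For every $\delta>0$, some $\delta$-signal is a $\Q$-completion.
\item Some $T$-signal is a $\Q$-completion.
\item Either $S$ has infinite variation, or it has finite variation and $\Ic=\infty$, or it is a multiple of a compensated Poisson process.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii).

\medskip
\emph{(iii) implies (i).} A L\'evy process of infinite variation has infinite variation on every interval, so Theorem~\ref{main} applies. A compensated Poisson process already has the representation property in $\F$. There remains the case of finite variation with $\Ic=\infty$. Replacing $S$ by $-S$ if necessary, we assume that $b\le0$. We shall first add a signal after which (D) holds.

Define finite measures on $(0,\infty)$ by $\rho_\pm(dy)=y\,\nu(\pm dy)$. Their masses satisfy $|\rho_+|-|\rho_-|=-b\ge0$. Put $\theta=|\rho_-|/|\rho_+|\in[0,1]$. Let $a$ and $c$ be the quantile functions of $\theta\rho_+$ and $\rho_-$, both defined on $(0,|\rho_-|)$. Consider a Poisson system of jumps of three kinds:
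\begin{itemize}
\item jumps of size $a(g)$ with label $g$, at rate $dg/a(g)$;
\item jumps of size $-c(g)$ with label $g$, at rate $dg/c(g)$;
\item unlabelled jumps of size $y>0$, at rate $(1-\theta)\nu(dy)$.
\end{itemize}
Its total jump measure is $\nu$. By the marking theorem, we can realize it by attaching labels at random to the jumps of $S$. We use one fresh uniform variable for the $k$-th jump in each dyadic range of sizes. The labels up to time $t$ are then $\Fc_t\vee\sigma(\zeta)$-measurable.

Given the times and labels of all labelled jumps, their sizes are independent. A jump with label $g$ equals $a(g)$ with probability $c(g)/(a(g)+c(g))$, and $-c(g)$ otherwise. So it is centred. The unlabelled jumps, together with the drift, form an independent martingale because $b+(1-\theta)|\rho_+|=0$.

Divide $(0,T]$ into intervals $(t_k,t_{k+1}]$ of length at most $\delta/3$ that accumulate at $0$ and nowhere else. At time $t_k$, announce the times and labels of the labelled jumps in $(t_k,t_{k+1}]$. Let $\F'$ be the resulting right-continuous enlargement of $\F$. It is a $\delta/2$-signal, and $S$ is an $\F'$-martingale by the preceding paragraph. The zero--one law for the labelled Poisson system shows that $\Fc'_0$ is trivial. Since $S$ has integrable variation, a monotone class argument gives $(H\cdot S)_T\in\Kc(\F')$ for every bounded $\F'$-predictable $H$.

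Suppose that $b<0$. Then $\theta<1$ and
\[
\nu((0,\infty))=\int_0^\infty m_+(x)\,x^{-2}\,dx\ge\Ic=\infty .
\]
Let $H$ be the indicator of the times that are not announced. It is $\F'$-predictable, and $M=H\cdot S$ satisfies (D2).

Suppose that $b=0$. Then $\theta=1$, and $a(g)\vee c(g)\le x$ if and only if $g\le m_+(x)\wedge m_-(x)$. By Fubini's theorem,
\[
\int\frac{dg}{a(g)\vee c(g)}=\Ic=\infty .
\]
So the $\sigma$-finite atomless measure $dg/(a+c)$ is infinite. Choose disjoint sets $B_j$, $j\ge1$, of measure one. Put $w=1/(j(a+c))$ on $B_j$, and $w=0$ elsewhere. Then
\[
w\,(a+c)\le1,\qquad\int w^2(a+c)\,dg=\sum_jj^{-2}<\infty,\qquad\int w\,dg=\sum_jj^{-1}=\infty .
\]
Hold $w(g)\wedge n$ shares at each announced time with label $g$, and no shares at other times. By the second relation, the gains converge in $L^2$ as $n\to\infty$ to a martingale $M$ with $M_T\in\Kc(\F')$. The absolute values of its jumps form a Poisson family bounded by one, and their expected sum per unit of time is $2\int w\,dg=\infty$. Their sum is therefore almost surely infinite on every interval, and (D1) holds.

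In both cases, Theorem~\ref{general}, applied to $\F'$ with a fresh noise and the look-ahead $\delta/2$, gives (i).

\medskip
\emph{(ii) implies (iii).} Let $\G$ be a $\Q$-completion. Assume that $S$ has finite variation and that $\Ic<\infty$.

We first show that $\nu$ is finite. Let $A\in\Fc_t$, and write $\Q(A\mid\Gc_s)=\Q(A)+(H\cdot S)_s$. Then $|H\Delta S|\le1$. On the predictable set $D_x=\{|H|\ge1/x\}$, all jumps of $S$ thus have size at most $x$. The expected positive and negative variations of the martingale $\one_{D_x}\cdot S$ on $[0,t]$ are equal. They are bounded by $t\,m_+(x)$ and $t\,m_-(x)$ respectively. Hence
\[
\E\int_0^t\one_{D_x}\,|dS|\le2t\,\big(m_+(x)\wedge m_-(x)\big).
\]
Since $|H|=\int_0^\infty\one_{D_x}\,x^{-2}dx$, we obtain $\E\int_0^t|H|\,|dS|\le2t\,\Ic$. In particular, $H\cdot S$ is a Stieltjes integral on $[0,t]$, and
\begin{equation}\label{small}
\E\,|\one_A-\Q(A)|\le2t\,\Ic,\qquad A\in\Fc_t .
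\end{equation}
If $\nu$ were infinite, $S_t$ would have an atomless law for every $t>0$ \cite[Theorem 27.4]{Sato}. We could then take $\Q(A)=1/2$, and \eqref{small} would fail for small $t$. So $\nu$ is finite.

Let $\tau$ be the first jump time of $S$. We next show that $\{\tau>t\}$ is an atom of $\Gc_t$. Let $A\in\Gc_t$ be contained in $\{\tau>t\}$. For $s\le t$, put
\[
Y_s=\Q(A\mid\Gc_s),\qquad L_s=\Q(\tau>t\mid\Gc_s).
\]
Up to their initial constants, both processes are integrals with respect to $S$. So they are purely discontinuous martingales with no jump before $\tau$, and both vanish from $\tau$ on. The purely discontinuous local martingale $L_-\cdot Y-Y_-\cdot L$ then has no jump, and so it is zero.

On $\{\tau>t\}$, the process $L$ stays positive, and $Y$ and $L$ are continuous with zero quadratic variation. By It\^o's formula, $Y/L$ is constant in time on this event. Thus $\one_A$ equals the number $Y_0/L_0$ on $\{\tau>t\}$, as claimed.

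By a monotone class argument, every $\G$-predictable process now agrees on $[0,\tau\wedge T]$ with a deterministic function. Take $t=T$ and write $L=L_0+K\cdot S$. On $\{\tau\le T\}$ we have
\[
K_\tau\,\Delta S_\tau=-L_{\tau-}=-e^{-\nu(\R)(T-\tau)}\ne0 .
\]
So $\Delta S_\tau$ is a function of $\tau$ on this event. It is also independent of $\tau$, and hence constant. Therefore $\nu$ is concentrated at one point, and $S$ is a multiple of a compensated Poisson process.
\end{proof}

\begin{Remark}
Variance gamma martingales, and CGMY martingales with index in $(0,1)$, satisfy $m_\pm(x)\ge Cx$ near zero for some $C>0$. They can therefore be completed. The same holds for every compensated subordinator of infinite activity and finite mean.

Infinite activity in both directions is not sufficient. Put unit masses at the points $y_k=(-1)^k2^{-k^2}$, $k\ge2$, and choose a mass at $y_1=-1/2$ so that $b=0$. For $|y_k|\le x<|y_{k-1}|$ we have $m_+(x)\wedge m_-(x)\le2|y_{k+1}|$. Since $\sum_k|y_{k+1}|/|y_k|<\infty$, we get $\Ic<\infty$.
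\end{Remark}

\section{Exponential utility with a limited credit line}\label{s6}

\subsection{Market model and limiting value}

We now use the market of \cite{Dro}. The filtration $\F$ is generated by a standard $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on a Polish mark space $E$. The intensity of $N$ is $dt\otimes\nu(de)$, where $\nu$ is finite. The cumulative return is
\[
S_t=\kappa t+\sigma W_t+\int_0^t\!\!\int_E\eta(e)\,\widetilde N(ds,de),
\]
where $\sigma$ is an invertible matrix and $\eta:E\to\R^d$ is Borel and bounded. We assume that $\eta\ne0$ $\nu$-almost everywhere, so that every shock moves some price. Let $\Q$ be the equivalent measure under which $W^\Q_t=W_t+\sigma^{-1}\kappa t$ is a Brownian motion and the intensity of $N$ is unchanged.

The amounts invested must lie in $C_d=[-\underline\pi,\overline\pi]^d$, where $\underline\pi,\overline\pi>0$. The utility is $U_\lambda(x)=-e^{-\lambda x}$ with $\lambda>0$. For a signal $\G$ under which $S$ is a $\Q$-martingale, we put
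\[
\bar V^{\G}(x;F)=\sup\Big\{\E_\PP\big[U_\lambda\big(x+(\pi\cdot S)_T-F\big)\big]:\ \pi\text{ is $\G$-predictable with values in }C_d\Big\}.
\]
For a bounded $\F$-predictable process $p^0$ and a bounded $\F$-predictable field $p(e)$, define
\[
I(p^0,p)=\int_0^T\langle p^0_t,\sigma\,dW^\Q_t\rangle+\int_0^T\!\!\int_E\langle p_t(e),\eta(e)\rangle\,\widetilde N(dt,de).
\]
Let $\Xc$ be the set of these variables when $p^0$ and $p$ take values in $C_d$. It is convex and weakly compact in $L^2(\Q)$, being the continuous linear image of a set with these properties. In $\Xc$, the position at a jump may depend on the whole mark of that jump, and the jump gains are nevertheless compensated.

\begin{Theorem}\label{credit}
In this market, there are $\delta_n$-signals $\G^n$, with $\delta_n\to0$, that have the following properties. Each consists of finitely many announcements with finitely many values, and $S$ is a $(\Q,\G^n)$-martingale. For every credit line $C_d$, every $\lambda>0$, every $x\in\R$ and every bounded $\Fc_T$-measurable $F$,
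\[
\lim_{n\to\infty}\bar V^{\G^n}(x;F)=V^\infty(x;F):=\sup_{X\in\Xc}\E_\PP\big[U_\lambda(x+X-F)\big].
\]
\end{Theorem}

\begin{proof}
Expectations without a subscript are taken under $\Q$.

\smallskip
\emph{Step 1: the signals.} Choose nested partitions $(E^n_i)_{1\le i\le n}$ of $E$ that generate its Borel $\sigma$-field. Empty cells are allowed. For $n\ge2$ and $1\le i\le n$, let $L^i$ solve
\[
dL^i_t=\int_E\big(\one_{E^n_i}(e)-L^i_{t-}\big)\widetilde N(dt,de)-\Big\langle\sigma^{-1}\!\int_E\big(\one_{E^n_i}(e)-L^i_{t-}\big)\eta(e)\,\nu(de),\ dW^\Q_t\Big\rangle,\qquad L^i_0=n^{-2}.
\]
Stop all these processes at the first time $\tau$ at which $N$ jumps or some $L^i$ leaves $(0,2n^{-2})$. Put $L^0=1-\sum_{i\ge1}L^i$.

Then $(L^0,\dots,L^n)$ is a martingale with values in the probability simplex. If $N$ jumps at $\tau$ with a mark in $E^n_i$, then $L^i_\tau=1$. The Brownian term is chosen so that the predictable covariation of $L^i$ and $S$ vanishes. Hence each $L^iS$ is a $\Q$-martingale.

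Since $\tau>0$ almost surely, we can choose $\delta_n\le1/n$ of the form $2^{-l}T$ such that $\Q(\tau\le\delta_n)\le1/n$. Divide $[0,T]$ into periods of length $\delta_n$, and restart the system in each period. Using a fresh noise, draw $\xi\in\{0,\dots,n\}$ according to the value of $(L^0,\dots,L^n)$ at the end of the period. Announce $\xi$ at the start of the period. After right-continuous augmentation, this defines $\G^n$. It is a $\delta_n$-signal, because $(\Fc_t\vee\sigma(\zeta))_t$ is right-continuous.

For $u\le v$ in one period and $A\in\Fc_u$, we have
\[
\E\big[\one_A\one_{\{\xi=i\}}(S_v-S_u)\big]=\E\big[\one_AL^i_v(S_v-S_u)\big]=0 .
\]
Earlier announcements are functions of the past and of independent noises. It follows that $S$ is a $(\Q,\G^n)$-martingale.

\smallskip
\emph{Step 2: approximation of $I(p^0,p)$.} Call a bounded predictable pair $(p^0,p)$ \emph{simple} if it is constant in time on the intervals of a dyadic grid and constant in $e$ on the cells of one of the partitions. For large $n$, define a $\G^n$-predictable strategy $\pi^n$ as follows. During a period with announcement $\xi=i$, hold the value of $p$ on $E^n_i$ if $i\ge1$ and this cell is nonempty. Otherwise, hold $p^0$.

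Two facts control the error. First, $\pi^n\ne p^0$ only if $\xi\ne0$, and $\Q(\xi\ne0)=1/n$. Second, at a jump with mark $e$ we have $\pi^n=p(e)$, unless the jump occurs strictly after the stopping time $\tau$ of its period. By the strong Markov property, the number $J$ of such jumps in one period satisfies $\E[J^2]\le C\delta_n/n$. Here and below, $C$ does not depend on $n$. In particular,
\begin{equation}\label{close}
\E\int_0^T|\pi^n_t-p^0_t|\,dt+\E\int_0^T\!\!\int_E|\pi^n_t-p_t(e)|\,N(dt,de)\le\frac Cn .
\end{equation}

Let $D$ be the contribution of one period to $(\pi^n\cdot S)_T-I(p^0,p)$, and let $\Delta W^\Q$ be the Brownian increment over that period. Then
\[
|D|\le C\big(\one_{\{\xi\ne0\}}|\Delta W^\Q|+J+\delta_n\big).
\]
The Cauchy--Schwarz inequality gives $\E[D^2]\le C\delta_nn^{-1/2}$. By Step 1, $D$ has mean zero given the preceding periods and their noises. The contributions of different periods are thus orthogonal, and
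\begin{equation}\label{L2}
\E\big[|(\pi^n\cdot S)_T-I(p^0,p)|^2\big]\le Cn^{-1/2}.
\end{equation}

\smallskip
\emph{Step 3: the lower bound.} Simple $C_d$-valued pairs are dense, in $L^2$, among all $C_d$-valued pairs. By \eqref{L2}, every $X\in\Xc$ is therefore the $L^2(\Q)$-limit of gains $(\pi^n\cdot S)_T$, where $\pi^n$ is $\G^n$-predictable and $C_d$-valued.

Suppose first that $X$ is bounded. Stop trading when $|\pi^n\cdot S|$ exceeds $\|X\|_\infty+1$. By Doob's inequality, applied to $\E[(\pi^n\cdot S)_T-X\mid\Gc^n_t]$, the probability of stopping tends to zero. The jumps are bounded, so the stopped gains are uniformly bounded. They converge to $X$ in probability. Hence
\[
\liminf_n\bar V^{\G^n}(x;F)\ge\E_\PP[U_\lambda(x+X-F)] .
\]
For a general $X\in\Xc$, stop its integral process when its absolute value exceeds a large level. This gives a bounded element of $\Xc$, because $0\in C_d$. The running maximum of the absolute value of the integral process has all exponential moments under $\PP$. Dominated convergence then extends the inequality to $X$.

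\smallskip
\emph{Step 4: the upper bound.} Let $\varpi^n$ be any $\G^n$-predictable $C_d$-valued strategies. Their terminal gains $X^n$ are centred and bounded in $L^2(\Q)$. Let $X$ be a weak limit along a subsequence, and put $X'=\E[X\mid\Fc_T]$. We claim that $X'\in\Xc$.

Let $Y=I(p^0,p)$ for a simple pair, not necessarily $C_d$-valued, and let $\pi^n$ be as in Step 2. The quadratic variation of $S$ does not depend on the filtration. So, by \eqref{L2} and \eqref{close},
\begin{align*}
\E[X'Y]&=\lim_n\E\Big[\int_0^T\langle\sigma^\top\varpi^n_t,\sigma^\top\pi^n_t\rangle\,dt+\int_0^T\!\!\int_E\langle\varpi^n_t,\eta(e)\rangle\langle\pi^n_t,\eta(e)\rangle\,N(dt,de)\Big]\\
&\le\E\int_0^T\Big(\max_{v\in C_d}\langle\sigma^\top v,\sigma^\top p^0_t\rangle+\int_E\max_{v\in C_d}\langle v,\eta(e)\rangle\langle p_t(e),\eta(e)\rangle\,\nu(de)\Big)dt\\
&=\max_{Z\in\Xc}\E[ZY].
\end{align*}
The variables $Y$ are dense among the centred elements of $L^2(\Fc_T,\Q)$. This follows from the martingale representation theorem for $(W^\Q,N)$, because $\sigma$ is invertible and $\eta\ne0$. Since $\Xc$ is bounded, closed and convex, the separation theorem proves the claim.

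The map $Z\mapsto\E_\PP[U_\lambda(x+Z-F)]$ is concave on $L^2(\Q)$. It is upper semicontinuous by Fatou's lemma, and hence weakly upper semicontinuous. Together with Jensen's inequality, this gives, along the subsequence,
\[
\limsup_n\E_\PP[U_\lambda(x+X^n-F)]\le\E_\PP[U_\lambda(x+X'-F)]\le V^\infty(x;F).
\]
Every subsequence of $(X^n)$ has a weakly convergent subsequence, so the upper bound follows.
\end{proof}

\subsection{Comparison with jump signals}

A jump signal is a Borel map $\gamma:E\to\R$. The investor chooses a predictable $C_d$-valued field $p_t(g)$. She holds $p_t(\gamma(e))$ at a jump with mark $e$, and $p_t(0)$ at all other times. By \cite[Section 3.1]{Dro}, her terminal gain is
\begin{equation}\label{meyer}
I\big(p(0),p(\gamma)\big)+\int_0^T\!\!\int_E\big\langle p_t(\gamma(e))-p_t(0),\eta(e)\big\rangle\,\nu(de)\,dt .
\end{equation}
Let $V^\gamma_{\rm sgn}(x;F)$ be the corresponding value for the utility $U_\lambda$.

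\begin{Proposition}\label{notjump}
Assume that $\kappa=0$, that $\nu\ne0$ and that $|\eta|$ is bounded away from zero. There is a bounded claim $F$ such that, for every $x$, no jump signal $\gamma$ satisfies both
\[
V^\gamma_{\rm sgn}(x;0)=V^\infty(x;0)\qquad\text{and}\qquad V^\gamma_{\rm sgn}(x;F)=V^\infty(x;F).
\]
\end{Proposition}

\begin{proof}
Here $\Q=\PP$. Let $\tau_1$ be the first jump time of $N$, and let $F=a\one_{\{\tau_1>T\}}$ with $a>0$. Then
\[
F-\E[F]=\int_0^T\!\!\int_Eu_t\,\widetilde N(dt,de),\qquad u_t=-a\,e^{-\nu(E)(T-t)}\one_{\{t\le\tau_1\}} .
\]
For small $a$, the field $u_t\eta(e)/|\eta(e)|^2$ takes values in $C_d$, so $F-\E[F]\in\Xc$. By Jensen's inequality, $V^\infty(x;0)=U_\lambda(x)$ and $V^\infty(x;F)=U_\lambda(x-\E[F])$.

Suppose that $\gamma$ has the same two values. By the first equality, no gain \eqref{meyer} has positive mean, since a small multiple of it would otherwise improve on $U_\lambda(x)$. Taking small deterministic positions of either sign, we get $\int_{\{\gamma\in B\}}\eta\,d\nu=0$ for every Borel set $B\subset\R\setminus\{0\}$. So the last term of \eqref{meyer} always vanishes.

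The gains \eqref{meyer} then form a weakly compact set of centred variables, and $V^\gamma_{\rm sgn}(x;F)$ is attained. By the second equality and the strict concavity of $U_\lambda$, an optimal gain equals $F-\E[F]$. Uniqueness in the martingale representation gives, almost everywhere,
\[
p_t(0)=0\qquad\text{and}\qquad\langle p_t(\gamma(e)),\eta(e)\rangle=u_t .
\]
Integrating the second identity with respect to $\nu$ yields $0=u_t\,\nu(E)$. This is false for $t\le\tau_1$.
\end{proof}

\section*{Conclusion}

We have shown that, for prices of infinite variation on every interval and under \eqref{standing}, each equivalent local martingale measure becomes the unique pricing measure after a suitable signal with arbitrarily short look-ahead. For one L\'evy martingale, we have determined exactly when such a completion exists. In the jump-diffusion market with a limited credit line, we have exhibited limits of short-lived information that jump signals do not capture.

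Two questions remain open:
\begin{enumerate}[(i)]
\item find the analogue of the integral test of Theorem~\ref{levy} for several assets of finite variation;
\item under a limited credit line, describe all the value functions that arise as the look-ahead vanishes. Theorem~\ref{credit} identifies the limit for one explicit sequence of signals only.
\end{enumerate}

\end{document}
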